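# Sample size of multiple testing with exact error rate in Gaussian graphical model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection of a Gaussian graphical model on $N$ variables is considered. The Bonferroni procedure with optimal individual tests bounds the family wise error rate (FWER). It finds all edges with absolute partial correlation at least $\rho$ from $N+O(\rho^{-2}\ln N)$ observations. The price of replacing the bound by an equality is determined. Suppose that the FWER must equal $1-(1-a)^z$ whenever $z$ edges are missing, that is, false edges must be mutually independent. Then, as $a\to0$, the minimal sample size is $(1+o(1))\ln(1/a)\max_k t_k(N)/d_k(\rho)$, uniformly in $N$ and in $\rho$ bounded away from 1. Here $t_k(N)$ are the Turán numbers and $d_k$ are explicit functions. For large $N$ and such $\rho$, any formula for the FWER that depends only on $z$ requires at least order $N^2/\rho^2$ observations, and this order is attained. A quadratic lower bound is also proved for procedures that are unbiased for the zero-one loss.

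**Keywords:** Gaussian graphical model; Family wise error rate; Tests of the Neyman structure; Unbiased multiple decision procedures; Turán's theorem.

## 1 Introduction

A concentration graph is often selected by testing each of its possible edges. Koldanov, Koldanov and Pardalos [1] (see also [2]) proved that the sample partial correlation test is the optimal unbiased test for one edge. This test has the Neyman structure, so its error probability is the same for all covariance matrices under the hypothesis. For the associated Bonferroni procedure they obtain only an upper bound on the FWER. They also point out that optimality need not pass from the tests to the procedure unless the losses are additive. The additive case was later settled in [3].

It is natural to ask whether other tests could make the error rate of the whole procedure free of nuisance parameters. This is a form of the subset pivotality of Westfall and Young [5]. In graphical model selection, Šidák's formula is used as an asymptotic upper bound [4]. Exactly independent null statistics are available for a single regression through knockoffs [6], which were applied vertex by vertex in [7]. The closest negative result known to us is that of Li and Fithian [8]. They represent fixed-design knockoffs as adding noise that whitens the estimates, and show that this can destroy the power under strong correlation. Their bound concerns knockoff methods in one regression.

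We prove lower bounds for all procedures with an exact error rate, and construct procedures that attain the main ones. For Šidák's formula the constant is sharp. With the Bonferroni individual level, $\rho\le1/2$ and $N\to\infty$, the necessary and sufficient sample size is
$$(1+o(1))\,\frac{N^2\ln N}{|\ln(1-\rho^2)|}.$$
Thus the exactness obtained in [1] for one edge does extend to the whole graph, but only with a sample size at least quadratic in $N$.

Section 2 states the problem. Section 3 describes tests of the Neyman structure for sets of edges, and Section 4 builds from them a procedure with independent errors. Its optimality, which is the main result, is proved in Section 5. Section 6 treats other formulas for the FWER and the zero-one loss. Section 7 lists what remains open.

## 2 Notations and statement of the problem

We observe a sample of size $n$ from the Gaussian distribution in $R^N$ with unknown mean and positive definite covariance matrix $\Lambda$. The mean is suppressed in the notation. Let $\Lambda^{-1}=(\sigma^{i,j})$, and let $S=(s_{i,j})$ be the sample covariance matrix with divisor $n$. Let $\mathcal E$ be the set of all $M=N(N-1)/2$ pairs $e=\{i,j\}$. The partial correlation is $\rho^e=-\sigma^{i,j}/\sqrt{\sigma^{i,i}\sigma^{j,j}}$, and $r^e$ is the same function of $S$.

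A graph is a subset of $\mathcal E$. The set of missing edges is $Z(\Lambda)=\{e:\rho^e=0\}$, and $H_G$ is the set of all $\Lambda$ with $Z(\Lambda)=\mathcal E\setminus G$. A procedure $\delta$ is any rule, possibly randomized, that returns a graph. Its FWER is $P_\Lambda(\delta\cap Z(\Lambda)\ne\emptyset)$. For fixed $\beta\in(0,1)$ and given $\rho\in(0,1)$ we impose the power condition
$$P_\Lambda\big(\delta\text{ contains every }e\text{ with }|\rho^e|\ge\rho\big)\ge1-\beta\quad\text{for all }\Lambda.\tag{1}$$

The statistic $r^e$ is distributed as an ordinary sample correlation based on $n-N+2$ observations [14]. By the standard exponential bounds, the Bonferroni procedure of [1] at a fixed level $\alpha$ therefore satisfies (1) with $n=N+O(\rho^{-2}\ln N)$.

**Lemma 1:** If the FWER of $\delta$ is constant on each $H_G$, then for every $B\subset\mathcal E$ the law of $\delta\cap B$ is the same for all $\Lambda$ with $B\subset Z(\Lambda)$. This law is determined by the values of the FWER.

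**Proof:** Let $C\subset B\subset Z(\Lambda)$. Then $\Lambda$ is a limit of matrices from $H_{\mathcal E\setminus C}$. By continuity, $P_\Lambda(\delta\cap C\neq\emptyset)$ equals the FWER on $H_{\mathcal E\setminus C}$. These probabilities determine the law of $\delta\cap B$ by inclusion and exclusion. ∎

Put $z=|Z(\Lambda)|$. Two obvious formulas for the FWER lead to useless procedures, as one sees by taking $|B|=2$ and using that all $P_\Lambda$ have the same null sets. If the FWER equals the Bonferroni bound $z\alpha/M$, then $\delta$ never contains two edges. If it equals $\alpha$ for all $z\ge1$, then $\delta$ is always empty or complete.

The next candidate is Šidák's formula $1-(1-a)^z$. By Lemma 1 it holds for all $\Lambda$ if and only if
$$P_\Lambda(B\subset\delta)=a^{|B|}\quad\text{whenever }B\subset Z(\Lambda).\tag{2}$$
We then call $\delta$ *$a$-independent*: its decisions on the missing edges are mutually independent tests of level $a$. Their dependence on the decisions about true edges is not restricted. The problem is to find $n^*(N,\rho,a)$, the smallest $n$ for which an $a$-independent procedure satisfies (1).

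## 3 Tests of the Neyman structure for sets of edges

The Kullback–Leibler divergence between centered Gaussian laws is
$$KL(\Lambda\|\Lambda_0)=\tfrac12\big[\operatorname{tr}(\Lambda_0^{-1}\Lambda)-N+\ln\det\Lambda_0-\ln\det\Lambda\big].$$
For $B\subset\mathcal E$ put
$$D_B(\Lambda)=\inf\{KL(\Lambda\|\Lambda_0):B\subset Z(\Lambda_0)\}.$$
Clearly $D_C\le D_B$ for $C\subset B$.

Let $K=(n-N-2)/2>0$. The density of $S$ is proportional to $(\det S)^K\exp(-\frac n2\operatorname{tr}\Lambda^{-1}S)$. Fix all entries of $S$ except those indexed by $B$. The positive definite matrices with these fixed entries form a bounded convex set of dimension $|B|$. If $B\subset Z(\Lambda)$, the conditional density of $S$ on this set is proportional to $(\det S)^K$ and does not involve $\Lambda$. Denote by $E_B$ the expectation with respect to it. By Fubini's theorem, $E_BE_C=E_B$ for $C\subset B$.

Let $\hat S$ maximize the determinant on this set. Differentiation shows that $\hat S^{-1}$ vanishes on $B$. If $B\subset Z(\Lambda_0)$, then $\operatorname{tr}\Lambda_0^{-1}S=\operatorname{tr}\Lambda_0^{-1}\hat S$, and hence
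$$KL(S\|\Lambda_0)=KL(\hat S\|\Lambda_0)+\tfrac12\ln(\det\hat S/\det S).$$
This gives Dempster's formula [10]
$$D_B(S)=\tfrac12\ln(\det\hat S/\det S).$$
In particular, the infimum defining $D_B$ is attained. The function $D_B$ is continuous, because $\ln\det\hat S$ is concave in $S$. For one edge, $D_{\{e\}}(S)=-\frac12\ln(1-(r^e)^2)$, so rejection for large $D_B(S)$ generalizes the optimal test of [1].

We shall use the bound
$$E_B\mathbf 1\{2KD_B(S)\ge x\}\le\eta^{-|B|}e^{-(1-\eta)x},\qquad0<\eta<1.\tag{3}$$
It follows from a standard scaling argument for log-concave densities (cf. [13]). Take $\hat S$ as the origin of the coordinates $y\in R^B$. Put $V(y)=2KD_B(\hat S+y)$, with $V=\infty$ outside the convex set. The conditional density is proportional to $e^{-V}$. Since $V$ is convex and $V(0)=0$,
$$\int e^{-\eta V(y)}dy\le\int e^{-V(\eta y)}dy=\eta^{-|B|}\int e^{-V(y)}dy.$$
Thus $E_Be^{(1-\eta)V}\le\eta^{-|B|}$, and Markov's inequality gives (3).

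We also need a bound that holds for every $\Lambda$:
$$P_\Lambda\big(\max_e|r^e-\rho^e|>x\big)\le\frac{16N(N+1)}{(n-1)x^2},\qquad0<x\le1.\tag{4}$$
To prove it, write $\frac n{n-1}\Lambda^{-1/2}S\Lambda^{-1/2}=I+\Delta$. In the Frobenius norm, $E\|\Delta\|^2=N(N+1)/(n-1)$. The numbers $-\rho^e$ and $-r^e$ are the cosines between the same two columns of $\Lambda^{-1/2}$, in the inner products given by $I$ and $(I+\Delta)^{-1}$. They differ by at most $4\|\Delta\|$ when $\|\Delta\|\le1/4$. Markov's inequality gives (4).

## 4 Procedure with independent errors

The construction starts from a conservative procedure and adds random edges until the error law is exact. Raising the size of one test by randomization is classical [9]. Here $2^M$ conditions must be met at once. A related completion problem arises for non-signaling strategies in complexity theory [12].

**Lemma 2:** Let $\delta^0$ be a graph depending on $S$, and let $\xi$ be an independent random graph with law $\pi$. Put
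$$h_B=P(B\subset\delta^0\cup\xi\mid S),\qquad g_B=E_Bh_B-P(B\subset\xi)\ge0.$$
Suppose that $\varepsilon\in(0,1)$ and $\sum_{B\supset G}g_B\le\varepsilon\pi(G)$ for all $G$ and $S$. Then there is a procedure $\delta$ such that $P(\delta\supset\delta^0\mid S)\ge1-\varepsilon$ and
$$P_\Lambda(B\subset\delta)=P(B\subset\xi)\quad\text{whenever }B\subset Z(\Lambda).$$

**Proof:** Put $\nu(G)=\sum_{B\supset G}(-1)^{|B\setminus G|}g_B$. Then $|\nu(G)|\le\varepsilon\pi(G)$, and Möbius inversion gives $\sum_{G\supset B}\nu(G)=g_B$. Since $g_\emptyset=0$, the numbers
$$p(G)=(1-\varepsilon)\big[P(\delta^0\cup\xi=G\mid S)-\nu(G)\big]+\varepsilon\pi(G)$$
sum to one. They satisfy $p(G)\ge(1-\varepsilon)P(\delta^0\cup\xi=G\mid S)$. Let $\delta$ equal $G$ with probability $p(G)$. The first claim follows. Next,
$$P(B\subset\delta\mid S)=(1-\varepsilon)(h_B-g_B)+\varepsilon P(B\subset\xi).$$
Since $E_Bg_B=g_B$, applying $E_B$ to the right side gives $P(B\subset\xi)$. ∎

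Let $\ell=\ln(1/a)\ge2$. Call a graph *acceptable* if each of its nonempty subsets $B$ satisfies
$$2KD_B(S)\ge\frac{|B|(\ell+2\ln\ell)+2M}{1-1/\ell}.\tag{5}$$
Order the pairs by decreasing $|r^e|$, and let $\delta^0$ be the longest acceptable initial segment. Let $\xi$ have the law
$$\pi_a(G)=a^{|G|}(1-a)^{M-|G|}.$$

We check the condition of Lemma 2. By (3) with $\eta=1/\ell$, every nonempty $C$ satisfies
$$E_C\mathbf 1\{C\subset\delta^0\}\le a^{|C|}e^{-2M}/\ell.$$
The same bound holds with $E_B$ in place of $E_C$ when $B\supset C$. Moreover,
$$h_B=a^{|B\setminus\delta^0|}\le a^{|B|}+\sum_{\emptyset\ne C\subset B}a^{|B|-|C|}\mathbf 1\{C\subset\delta^0\}.$$
Therefore $g_B\le(2e^{-2})^Ma^{|B|}/\ell$. Since $1+a\le3(1-a)$,
$$\sum_{B\supset G}g_B\le\frac{(2e^{-2})^M}{\ell}a^{|G|}(1+a)^{M-|G|}\le\frac{(6e^{-2})^M}{\ell}\pi_a(G)\le\frac{\pi_a(G)}\ell.$$

Lemma 2 now gives a procedure, which we denote by $\delta^*$. It is exactly $a$-independent for every $n\ge N+3$, and it contains $\delta^0$ with probability at least $1-1/\ell$. It does not depend on $\rho$ or $\beta$.

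## 5 Optimality of the procedure

Let $t_k(N)$ be the number of edges of the complete $k$-partite graph on $N$ vertices whose class sizes differ by at most one. Turán's theorem [11] states that a graph on $N$ vertices with no clique of size $k+1$ has at most $t_k(N)$ edges. Note that $t_2(N)=\lfloor N^2/4\rfloor\ge M/2$. Define
$$d_k(\rho)=\frac12\ln\frac{(1+(k-2)\rho)^k}{(1-\rho)(1+(k-1)\rho)^{k-1}},\qquad\Psi_N(\rho)=\max_{2\le k\le N}\frac{t_k(N)}{d_k(\rho)}.$$
In particular, $d_2(\rho)=-\frac12\ln(1-\rho^2)$.

**Theorem 1:** Fix $\beta,\rho_0\in(0,1)$. As $a\to0$, uniformly in $N\ge2$ and $0<\rho\le\rho_0$,
$$n^*(N,\rho,a)=(1+o(1))\,\Psi_N(\rho)\ln(1/a),$$
and $\delta^*$ attains this sample size. If $\rho\le1/2$, then $\Psi_N(\rho)=\lfloor N^2/4\rfloor/d_2(\rho)$.

**Proof:** Both bounds come from one extremal problem: how many strong edges can be removed per unit of divergence. We first solve it for a clique. For a positive definite $k\times k$ matrix $Y$ put
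$$f(Y)=\operatorname{tr}Y^{-1}+\ln\det Y-k.$$
Put also
$$R=(1-\rho)I+\rho\mathbf 1\mathbf 1^T,\qquad Y_\rho=\frac{1+(k-2)\rho}{(1-\rho)(1+(k-1)\rho)}\,R.$$

**Lemma 3:** If $|y_{i,j}|\ge\rho\sqrt{y_{i,i}y_{j,j}}$ for all $i\ne j$, then $f(Y)\ge f(Y_\rho)=2d_k(\rho)$.

**Proof of Lemma 3:** The function $v\mapsto f(vR)$ is minimal at $v=k^{-1}\operatorname{tr}R^{-1}$. There $vR=Y_\rho$ and $f=2d_k(\rho)$. So it is enough to bound $f(Y)$ below by the value of $f$ at some multiple of $R$.

One has $f(Y)=\sum_j\phi(\lambda_j)$, where $\lambda_j$ are the eigenvalues of $Y$ and $\phi(\lambda)=1/\lambda+\ln\lambda-1$. For $0<t\le1$ and $s>-t$ put $b(s)=\phi(t+s)-\phi(t)-\phi'(t)s$. With $x=s/t$,
$$b(s)=x^2\left[\frac{1/t-1}{1+x}+\int_0^1\frac{w\,dw}{(1+xw)^2}\right]=\Big(\frac1t-1\Big)\frac{x^2}{1+x}+\phi(1+x).$$
The first form shows that $b(s)/s^2$ decreases. The second shows that $b$ increases for $s>0$. Since each $\lambda_j-t$ is at most $\|Y-tI\|$, we get $\sum_jb(\lambda_j-t)\ge b(\|Y-tI\|)$. That is,
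$$f(Y)\ge k\phi(t)+\phi'(t)\operatorname{tr}(Y-tI)+b(\|Y-tI\|).\tag{6}$$
Equality holds when $Y-tI$ is positive semidefinite of rank one.

Let $v=k^{-1}\operatorname{tr}Y$. The hypothesis and the Cauchy–Schwarz inequality give
$$\|Y\|^2\ge(1-\rho^2)\sum_iy_{i,i}^2+\rho^2(kv)^2\ge\|vR\|^2.$$
The matrices $Y$ and $vR$ have equal traces, so $\|Y-tI\|\ge\|vR-tI\|$ for every $t$.

If $v(1-\rho)\le1$, apply (6) with $t=v(1-\rho)$. Then $vR-tI=v\rho\mathbf 1\mathbf 1^T$, and we obtain $f(Y)\ge f(vR)$.

Otherwise $v>v_0=1/(1-\rho)$. Apply (6) with $t=1$, where $\phi(1)=\phi'(1)=0$. The matrix $v_0R-I$ is positive semidefinite of rank one, and $\|vR-I\|\ge\|v_0R-I\|$. Hence $f(Y)\ge f(v_0R)$. ∎

Lemma 3 and Turán's theorem give the key inequality:
$$D_B(\Lambda)\ge|B|/\Psi_N(\rho)\quad\text{if }|\rho^e|\ge\rho\text{ for all }e\in B.\tag{7}$$
Indeed, let $B\neq\emptyset$, let $U$ be the vertex set of a largest clique of $B$, and let $k=|U|$. Suppose $B\subset Z(\Lambda_0)$. The conditional laws of the variables in $U$, given the others, have as precision matrices the $U$-blocks $A$ and $A_0$ of $\Lambda^{-1}$ and $\Lambda_0^{-1}$. The block $A_0$ is diagonal. By the chain rule for the divergence and Lemma 3,
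$$KL(\Lambda\|\Lambda_0)\ge\tfrac12f(A_0^{-1/2}AA_0^{-1/2})\ge d_k(\rho).$$
Since $|B|\le t_k(N)$, inequality (7) follows.

The next lemma contains the example on which all our worst-case lower bounds rest.

**Lemma 4:** Let $U_1,\dots,U_k$, $k\ge2$, be disjoint nonempty sets of vertices. Let $G_1$ be the complete graph on their union, and let $G_0$ be the union of the complete graphs on the separate sets. Suppose that a procedure $\delta$ satisfies

- $P_\Lambda(\delta=G_1)\ge p>0$ for all $\Lambda\in H_{G_1}$ with $|\rho^e|\ge\rho$ on $G_1$;
- $P_\Lambda(\delta=G_1)\le e^{-x}$ for all $\Lambda\in H_{G_0}$.

Then
$$x\le nd_k(\rho)+\sqrt{8nd_k(\rho)/p}+\ln(2/p).$$
In particular, $n\ge(1-o(1))\,x/d_k(\rho)$ as $x\to\infty$ with $p$ fixed.

**Proof of Lemma 4:** Let $F$ be the $N\times k$ matrix whose columns are the indicators of $U_1,\dots,U_k$. Let $Q$ be the orthogonal projection onto the complement of their span. Its nonzero off-diagonal entries lie within the sets $U_j$. Take $\rho'\in(\rho,1)$, $\tau\in(0,1)$, zero means, and
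$$\Lambda_1^{-1}=FY_{\rho'}F^T+\tau Q,\qquad\Lambda_0^{-1}=FF^T+\tau Q.$$
Then $\Lambda_0\in H_{G_0}$. As $\tau\to0$, the absolute partial correlations of $\Lambda_1$ tend to 1 within the sets and to $\rho'$ between them. So for small $\tau$ the first assumption applies to $\Lambda_1$.

For one observation $X$, the vectors $F^TX$ and $QX$ are independent under both laws. The law of $QX$ is the same under both, while $F^TX$ has precision matrix $Y_{\rho'}$ or $I$. Let $u_j$ be the eigenvalues of $Y_{\rho'}^{-1}$. They do not exceed 2, and $(u-1)^2\le4(u-1-\ln u)$ on $(0,2]$. Hence, under $\Lambda_1$, the log likelihood ratio $W$ of the sample has mean $nd$, where $d=d_k(\rho')$, and variance
$$\frac n2\sum_j(u_j-1)^2\le4nd.$$

Put $w=nd+\sqrt{8nd/p}$. By Chebyshev's inequality,
$$p/2\le P_{\Lambda_1}(\delta=G_1,\ W\le w)\le e^wP_{\Lambda_0}(\delta=G_1)\le e^{w-x}.$$
It remains to let $\rho'\downarrow\rho$. ∎

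We can now prove the theorem.

*Lower bound.* Let $\delta$ satisfy (1) and (2). Split all vertices into $k$ nearly equal sets. Then $G_1=\mathcal E$, and $G_0$ has $t_k(N)$ missing edges. Lemma 4 applies with $p=1-\beta$ and $x=t_k(N)\ell\ge\ell$. Choosing the best $k$ gives $n\ge(1-o(1))\Psi_N(\rho)\ell$.

*Upper bound.* Differentiation gives
$$d_k'(x)=\binom k2\frac{x}{(1-x)(1+(k-2)x)(1+(k-1)x)}.\tag{8}$$
For $0<\theta<1$ one has $d_k(\theta\rho)=\theta\int_0^\rho d_k'(\theta x)dx$. By (8), therefore,
$$\Psi_N(\theta\rho)\le\frac{1-\theta\rho_0}{\theta^2(1-\rho_0)}\,\Psi_N(\rho).$$
Fix $\varepsilon>0$ and choose $\theta$ so that the factor on the right is at most $1+\varepsilon/2$. Let $n\ge(1+\varepsilon)\Psi_N(\rho)\ell$. Since $\Psi_N(\rho)\ge M(1-\rho_0^2)/\rho^2$, we have $n\rho^2/N^2\to\infty$ and $2K/n\to1$ uniformly.

Consider the initial segment $G=\{e:|r^e|\ge\theta\rho\}$ and a nonempty $B\subset G$. Inequality (7), applied to the matrix $S$, gives $|B|\le\Psi_N(\theta\rho)D_B(S)$. Also $D_B(S)\ge d_2(\theta\rho)$, so $M\le2\Psi_N(\theta\rho)D_B(S)$. Hence the right side of (5) is at most
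$$\frac{\ell+2\ln\ell+4}{1-1/\ell}\,\Psi_N(\theta\rho)D_B(S).$$
For small $a$ this does not exceed $2KD_B(S)$. Thus $G$ is acceptable for every sample, and $\delta^0\supset G$. By (4) with $x=(1-\theta)\rho$, the set $G$ contains all $e$ with $|\rho^e|\ge\rho$ with probability $1-o(1)$, uniformly in $\Lambda$. So $\delta^*$ satisfies (1).

*The case $\rho\le1/2$.* By (8), the ratio $d_k'/d_2'$ is nonincreasing and equals $3(k-1)/(k+1)$ at $x=1/2$. Hence $d_k(\rho)\ge\frac32d_2(\rho)$ for $k=3,4$, and $d_k(\rho)\ge2d_2(\rho)$ for $k\ge5$. On the other hand, $t_k\le M\le2t_2$ for all $k$. Also $t_3\le t_4\le\frac32t_2$, because one of the three ways to merge four classes in pairs keeps at least two thirds of the edges. So the maximum is attained at $k=2$. ∎

The restriction on $\rho$ in the last statement cannot be dropped. For $\rho=0.9$ and large $N$, three classes give a larger value than two. For fixed $N$ and $\rho$ close enough to 1, the maximum is attained at $k=N$.

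The procedure $\delta^*$ is also asymptotically optimal at each individual covariance matrix.

**Theorem 2:** Fix $\varepsilon\in(0,1)$ and $\Lambda\in H_G$ with $G\ne\emptyset$. Put
$$T(\Lambda)=\max_{\emptyset\ne B\subset G}|B|/D_B(\Lambda),$$
and let $a\to0$. If $n\le(1-\varepsilon)T(\Lambda)\ln(1/a)$, then $P_\Lambda(\delta\supset G)\to0$ for all $a$-independent procedures. If $n\ge(1+\varepsilon)T(\Lambda)\ln(1/a)$, then $P_\Lambda(\delta^*=G)\to1$.

**Proof:** Let $B$ attain the maximum, and let $\Lambda_0$ attain $D_B(\Lambda)$. In the first case, the log likelihood ratio $W$ of $\Lambda$ to $\Lambda_0$ has mean at most $(1-\varepsilon)|B|\ell$ and variance $O(\ell)$ under $\Lambda$. By (2) and Chebyshev's inequality,
$$P_\Lambda(B\subset\delta)\le e^{(1-\varepsilon/2)|B|\ell}a^{|B|}+P_\Lambda\big(W>(1-\varepsilon/2)|B|\ell\big)\to0.$$

In the second case $S\to\Lambda$ in probability. By continuity of $r^e$ and $D_B$, the set $G$ is an acceptable initial segment with probability tending to one. So $P_\Lambda(\delta^*\supset G)\to1$. The probability of a false edge is at most $Ma\to0$. ∎

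A large value of $T(\Lambda)$ does not require partial correlations close to $\pm1$. Let $N$ be even and $\rho<1/2$. Let $\Lambda^{-1}$ have unit diagonal, entries $1/2$ within each half of the vertices, and entries $\rho$ between the halves. This matrix has the form $FYF^T+Q/2$, where the $2\times2$ matrix $Y$ has correlation $2N\rho/(N+2)$. Comparison with a suitable multiple of $FF^T$ in place of $FYF^T$ gives $T(\Lambda)\ge N^2/(4d_2(2\rho))$.

## 6 Other multiple decision procedures

The quadratic sample size is not special to Šidák's formula.

**Theorem 3:** Fix $\alpha,\beta,\rho_0\in(0,1)$ with $\alpha+\beta<1$. Consider procedures that have FWER at most $\alpha$ and satisfy (1) with $\rho\le\rho_0$.

(i) Among those whose FWER depends only on the number of missing edges, the minimal sample size lies between $cN^2/\rho^2$ and $CN^2/\rho^2$ for all $N\ge N_0$. The positive constants $c,C,N_0$ depend only on $\alpha,\beta,\rho_0$.

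(ii) If the FWER is only required to be constant on each $H_G$, then $n\ge(1-o(1))N\ln2/d_2(\rho)$ as $N\to\infty$.

**Proof:** For both lower bounds we use Lemma 4 with $k=2$ and $p=1-\alpha-\beta$.

In case (i) take $|U_1|=|U_2|=q=\lfloor N/3\rfloor$. The set $Z=\mathcal E\setminus G_0$ has at least $3q^2$ elements. By the proof of Lemma 1, the law of $\delta\cap Z$ under $H_{G_0}$ is invariant under all permutations of $Z$. The event $\delta=G_1$ prescribes one subset of $Z$ of size $q^2$. Its probability is therefore at most $\binom{3q^2}{q^2}^{-1}\le3^{-q^2}$. Lemma 4 and the inequality $d_2(\rho)\le\rho^2/(2(1-\rho_0^2))$ give the lower bound.

In case (ii) split the vertices into two nonempty parts, and let $A$ be the set of pairs between them. By Lemma 1, $\delta\cap A$ has one and the same law whenever $A\subset Z(\Lambda)$. There are at least $2^{N-2}$ sets $U_1\times U_2$, where $U_1$ and $U_2$ are nonempty subsets of the first and second parts. One of these sets has probability at most $2^{-(N-2)}$ under that law. Apply Lemma 4 to this choice of $U_1,U_2$.

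For the upper bound in (i), put $\varepsilon=\min(\alpha,\beta/2)$ and $\delta^0=\{e:|r^e|\ge\rho/2\}$. Let $\xi$ be a uniformly random graph with probability $\varepsilon$, and empty otherwise. Then $\pi(G)\ge\varepsilon2^{-M}$ for all $G$. By (3) with $\eta=1/2$,
$$g_B\le\sum_{e\in B}E_B\mathbf 1\{e\in\delta^0\}\le2Me^{-K\rho^2/8}.$$
So Lemma 2 applies when $n\rho^2/N^2$ exceeds a large constant. The resulting procedure has FWER exactly $\varepsilon(1-2^{-z})$. After enlarging the constant if necessary, (4) shows that it satisfies (1). ∎

We turn to non-additive losses, the case left aside in [1] and [3]. The simplest one rewards only the selection of exactly the right graph. Let the loss be $-1/\pi_a(G)$ when the true graph $G$ is selected, and zero otherwise. For $a=1/2$ this is equivalent to the ordinary zero-one loss. A procedure is unbiased for this loss in Lehmann's sense [9] if
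$$\frac{P_\Lambda(\delta=G)}{\pi_a(G)}\ge\frac{P_\Lambda(\delta=G')}{\pi_a(G')}\quad\text{for all }G,\ G'\text{ and }\Lambda\in H_G.\tag{9}$$
For $a=1/2$, condition (9) says that no wrong graph is selected more often than the true one.

**Theorem 4:** Fix $\beta\in(0,1)$, and let $0<a\le1/2$ and $0<\rho<1$. Every procedure satisfying (1) and (9) needs
$$n\ge(1-o(1))\,\Psi_N(\rho)\ln(1/a)\quad\text{as }N^2\ln(1/a)\to\infty.$$
Such a procedure exists with $n\le CN^2\ln(N/a)/\rho^2$, where $C$ depends only on $\beta$.

**Proof:** Take the partition used for the lower bound in Theorem 1, and let $\Lambda\in H_{G_0}$. This matrix lies in the closure of $H_G$ for every $G\supset G_0$. By (9) and continuity, the ratio $P_\Lambda(\delta=G)/\pi_a(G)$ is the same for all such $G$. Therefore
$$P_\Lambda(\delta=\mathcal E)=a^{t_k(N)}P_\Lambda(\delta\supset G_0)\le a^{t_k(N)},$$
and Lemma 4 gives the lower bound.

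For the upper bound we use the whitening idea of [6], [8]. Give each vertex $i$ its own subsample of size $n'=N(m+2)$, and regress $X_i$ on the other variables and a constant. Given the regressors, the estimated slopes $\hat\gamma$ have law $N(\gamma,\sigma^2V)$ with known $V$. Here $\gamma_j=0$ exactly when $\rho^{\{i,j\}}=0$. The residuals supply $n'-N$ independent $N(0,\sigma^2)$ variables, independent of $\hat\gamma$.

Let $\zeta$ consist of $N-1$ of these variables. The matrix $N\operatorname{diag}V-V$ is positive definite, and
$$\tilde\gamma=\hat\gamma+(N\operatorname{diag}V-V)^{1/2}\zeta$$
has independent coordinates with laws $N(\gamma_j,N\sigma^2V_{j,j})$. For each $j>i$, apply to $\tilde\gamma_j$ the two-sided $t$-test of level $a$, using a separate group of $m$ of the remaining residual variables.

Given the regressors of all subsamples, the $M$ tests are independent. Their rejection probabilities $p_e$ equal $a$ on missing edges and are at least $a$ on true edges. The product
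$$\prod_{e\in G'}\frac{p_e}a\prod_{e\notin G'}\frac{1-p_e}{1-a}$$
is thus maximal when $G'$ is the true graph. Averaging over the regressors gives (9).

The squared noncentrality for the edge $e$ is distributed as
$$\frac{(\rho^e)^2}{1-(\rho^e)^2}\cdot\frac{\chi^2_{n'-N+1}}N.$$
If $|\rho^e|\ge\rho$, it exceeds $\rho^2m/2$ except with probability at most $e^{-cm}$, for an absolute $c>0$. Take $m=\lceil C_1\ln(N/a)/\rho^2\rceil$ with $C_1$ large. By the Gaussian and chi-square tail bounds, the critical value is at most an absolute multiple of $\sqrt{\ln(2/a)}$. The same bounds show that each such edge is missed with probability at most $3e^{-c'\rho^2m}\le\beta/M$, with an absolute $c'>0$. This gives (1) with $n=N^2(m+2)$. ∎

## 7 Concluding remarks

The tests of [1] are exact and unbiased edge by edge, and their Bonferroni combination needs $N+O(\rho^{-2}\ln N)$ observations. For $\rho$ bounded away from 1, at least order $N^2/\rho^2$ observations are needed to make the FWER a function of the number of missing edges. The same holds for unbiasedness under the zero-one loss. In particular, the optimality proved in [3] for additive losses does not extend to the zero-one loss at the Bonferroni sample size, because for large $N$ no unbiased procedure with the required power exists there.

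Three questions are not settled here. If the FWER may depend arbitrarily on the true graph, our bounds leave a gap between the orders $N/\rho^2$ and $N^2/\rho^2$. The bounds of Theorem 4 have the same order when $a\le1/N$ and $\rho\le\rho_0$, but differ by a factor $\ln N$ when $a=1/2$. Finally, $\delta^*$ involves all $2^M$ sets of edges, and we do not know whether its sample size can be attained in polynomial time.
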